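\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{titlesec}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tF}{\widetilde F}

\title{Identifying Heterogeneous Beliefs, Values, and\\ Shannon Information Costs from Contingent Payments}
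\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.5in}

\begin{abstract}
In Engh's model of rational inattention, a consumer pays one Shannon price to filter choice characteristics and a weakly higher one to sort them across states. This paper lets both prices, the prior, and the true payoffs vary across consumers with arbitrary dependence, and it allows priors to be wrong. Utility is quasilinear. The analyst can announce any finite payment lottery, whose outcome becomes part of the state, and can slightly vary a known exposure. The share of one characteristic, recorded by lottery outcome, then identifies the joint distribution of prices, priors, and payoffs. The only exception is the prior of a consumer whose two prices are equal, which never affects her choices. The result covers the standard rational-inattention logit and uses neither panel data nor observed payoffs. Arbitrarily small payments suffice if the prices and their ratio are bounded away from zero. In general, no fixed number of lottery outcomes suffices.
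\end{abstract}

\section{Introduction}

A high-risk consumer can end up in a low-coverage health plan for several reasons. She may find plan documents hard to read, or her own risk hard to assess. She may start from a mistaken view of that risk. She may also place little value on coverage. A market contains all of these people in unknown proportions, and the explanations are likely to be correlated. The value of an information policy depends on how many consumers there are of each kind, yet the analyst typically sees each of them choose only once.

\citet{engh2025} gives a model in which the first two explanations have separate prices. A consumer selects characteristic $x$ in state $y$ with probability
\begin{align}\label{eq:intro}
p(x\mid y)\propto\phi_x^{\eta}\,p_x^{1-\eta}\,e^{u_x(y)/\lambda}
\end{align}
Here $\phi$ is ambient exposure and $p$ is the average of the rule under the consumer's own prior. The price of filtering characteristics is $\eta\lambda$, and the price of sorting them across states is $\lambda$. The case $\eta=0$ is the model of \citet{matejka2015}. Engh identifies $\eta$ from product entry, but points out that his restriction holds type by type and generally fails for aggregate shares. With latent heterogeneity he turns to panels, informative observed types, micro moments, or a finite-dimensional mixing distribution. This leaves open whether aggregate behavior can separate inattention from tastes when the population is unrestricted.

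This paper shows that it can, given suitable variation in payments. Each consumer has her own $\eta$, her own $\lambda$, her own prior over payoffs, and her own true payoffs. These objects may have any joint distribution, and priors need not be correct. Utility is quasilinear and each prior has a finite mean. The analyst announces a finite lottery over payments, such as a rebate of uncertain size. Consumers know the lottery, and they learn its outcome in the same costly way that they learn the rest of the state.

The first result characterizes observational equivalence (Theorem~\ref{th:main}). Suppose that the analyst records the share of one characteristic at each outcome of each lottery, and can move that characteristic's known exposure over some interval, however short. Two populations generate the same data if and only if they have the same joint distribution of information prices and true payoffs and coincide entirely among consumers with $\eta<1$. A consumer with $\eta=1$ never uses her prior in \eqref{eq:intro}. Every component of the population that affects behavior is therefore identified, including the distribution of priors.

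It may seem that a cross section could reveal only the average prior. In a mixed logit, mixing over distributions of tastes is the same as mixing over tastes. The term $p_x^{1-\eta}$ prevents this collapse. What a consumer does at one lottery outcome depends on what she expects to do at the others, and that expectation is computed under her own prior. The response of a share to the probabilities of $k$ other outcomes consequently involves $k$ independent draws from the \emph{same} consumer's prior. Inattention supplies the repeated measurements that would otherwise require a panel. The main difficulty is that the strength of this response varies across consumers and may be correlated with everything else. The proof separates consumers by their information prices, using Lagrange inversion and the fact that both $\eta\lambda$ and $(1-\eta)\lambda$ are nonnegative.

The second result reduces the data requirements in three ways (Theorem~\ref{th:less}). If priors are correct, the total share of one characteristic suffices. If payments can depend on a recorded variable that has a density, both in the population and under the priors, deterministic contracts can replace lotteries. If $\eta$ and $\lambda$ are bounded away from zero, the payments can be arbitrarily small. Under compactness, the last fact gives a consistent estimator from one binary observation per consumer.

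The third result shows that rich lotteries are needed. With $n$ characteristics, lotteries with $n+1$ outcomes already identify the joint distribution of information prices and true payoffs. But for every $K$ there are two populations with mutually singular distributions of priors that no lottery with at most $K$ outcomes can distinguish (Theorem~\ref{th:bounded}).

The analysis belongs to the literature on Shannon information costs in discrete choice \citep{sims2003,matejka2015,caplin2019}. Empirical work has mostly used parametric specifications \citep{joo2023,brown2024,liao2024}. The closest nonparametric results are recent. \citet{wang2026} identifies a common, correct prior and an information cost that is a function of observables, using a shifter that drives the cost toward zero. \citet{kristensen2026} allow additive unobserved heterogeneity in payoffs and costs, with a prior that is common up to location. They identify a possibly incorrect prior when that heterogeneity is absent, and report that this result breaks down when it is present unless the prior is restricted. Those papers work with covariate shifters. The present paper needs more variation, namely control over the distribution of payments, and in return recovers an unrestricted distribution of priors jointly with costs and payoffs.

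Several ingredients have precedents. Fourier and related transforms are standard for random coefficients \citep{ichimura1998,gautier2013}. \citet{fox2012} recover moments of tastes from derivatives of logit shares, and \citet{iaria2025} use analyticity to extend demand beyond the observed range. \citet{lu2016} identifies a distribution of exogenous beliefs from random choice among acts that pay contingent on the states those beliefs concern. Here the beliefs concern payoffs on which no contract can be written. \citet{dardanoni2020} recover cognitive heterogeneity from aggregate choices in consideration-set models.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:id} proves the identification theorem, and Section~\ref{sec:data} examines how much data it needs.

\section{Model}\label{sec:model}

\subsection{Consumers and offers}

The characteristics are $X=\{0,1,\ldots,d\}$, where $d\geq1$, and $n=d+1$. Utility is quasilinear and is measured in money relative to characteristic $0$. Vectors in $\R^d$ are regarded as vectors in $\R^X$ with a zero in coordinate $0$, and $e_x$ is the $x$th unit vector. A state is
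\begin{align*}
y=(\theta,u)\in Y=[0,1]\times\R^d
\end{align*}
The payoff vector $u$ is never observed. The variable $\theta$ is whatever part of the state the analyst can record and contract on, such as medical spending. It may be constant, in which case nothing about the state is recorded.

A \emph{consumer} is a tuple $(\eta,\lambda,\mu,y)$. Her cost parameters are $\eta\in[0,1]$ and $\lambda>0$. Her prior $\mu\in\Delta Y$ satisfies $\int\|u\|\,d\mu<\infty$ and incorporates anything she already knows about her tastes. Her realized state is $y$. It is convenient to use the equivalent cost parameters
\begin{align*}
\alpha=\eta\lambda\geq0
\qquad
\kappa=(1-\eta)\lambda\geq0
\end{align*}
A \emph{population} is any Borel probability measure $F$ over consumers, where $\Delta Y$ has the weak topology. It has \emph{correct priors} if the conditional distribution of $y$ given $(\eta,\lambda,\mu)$ is $\mu$. This is assumed only where stated.

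An \emph{offer} $o=(\phi,w,\tau)$ consists of a strictly positive exposure $\phi\in\Delta X$ and finitely many tickets. Ticket $j$ is drawn with probability $w_j>0$, independently of the consumer. It pays $\tau_{j,x}(\theta)$ if she selects $x$, where $\tau_j:[0,1]\to\R^X$ is a step function. Every offer is faced by the same population.

The consumer knows the offer and $(\eta,\lambda,\mu)$, but not $(y,j)$. She solves the reduced problem of \citet{engh2025}. That is, she chooses a joint distribution $P$ of the selected characteristic $\xi$ and $(y,j)$, with $P_{y,j}=\mu\otimes w$, to maximize
\begin{align}\label{eq:problem}
\E_P\left[u_\xi+\tau_{j,\xi}(\theta)\right]
-\lambda\left[\eta\KL(P_\xi\Vert\phi)+I_P(\xi;(y,j))\right]
\end{align}

\subsection{The choice rule}

Let $\sigma_x(z)=e^{z_x}/\sum_{x'\in X}e^{z_{x'}}$. Logarithms of vectors are taken componentwise, with $0\log0=0$ and $e^{-\infty}=0$. The following rule is due to \citet{matejka2015} for $\eta=0$ and to \citet{engh2025} for $\eta>0$ with finitely many states. A proof is included because the state space here is general.

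\begin{proposition}[Weighted logit]\label{prop:rule}
Problem \eqref{eq:problem} has a solution. Every solution, with $p=P_\xi$, satisfies
\begin{align}\label{eq:rule}
p(\cdot\mid y,j)
=\sigma\left(\frac{u+\tau_j(\theta)+\alpha\log\phi+\kappa\log p}{\lambda}\right)
\qquad
p=\sum_jw_j\int p(\cdot\mid y,j)\,\mu(dy)
\end{align}
where the first equation holds almost surely. If $\eta>0$, then $p$ is strictly positive and is the only strictly positive solution of \eqref{eq:rule}.
\end{proposition}

\begin{proof}
By the chain rule, the information cost equals
\begin{align*}
\alpha\,\E\,\KL(P_{\xi\mid y,j}\Vert\phi)
+\kappa\min_{m\in\Delta X}\E\,\KL(P_{\xi\mid y,j}\Vert m)
\end{align*}
and the minimum is attained at $m=P_\xi$. We may therefore maximize jointly over $P$ and $m$. For fixed $m$, the Gibbs variational principle shows that the almost surely unique best rule is the logit in \eqref{eq:rule} with $m$ in place of $p$. Its value is
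\begin{align}\label{eq:W}
W(m)=\lambda\,\E_{\mu\otimes w}\log\sum_x\phi_x^\eta m_x^{1-\eta}e^{(u_x+\tau_{j,x}(\theta))/\lambda}
\end{align}
This function is continuous on $\Delta X$, so a solution exists. If $P$ is a solution, then $(P,P_\xi)$ is a joint maximizer, which gives \eqref{eq:rule}.

For $\eta=1$ the last claim is immediate. For $0<\eta<1$, the function $W$ is strictly concave and has infinite inward slope at the boundary. In the interior, $\partial W/\partial m_x=\kappa T_x(m)/m_x$, where $T(m)$ is the average of the rule attached to $m$. The first-order condition is thus $T(m)=m$, and it has exactly one interior solution.
\end{proof}

A consumer applies the formula in \eqref{eq:rule} at her realized state, including any state that her prior rules out. When $\eta=0$ and there are several solutions, a fixed measurable selection is used. The identification arguments do not require the analyst to know it.

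\subsection{What the analyst observes}

For an offer $o$, a ticket $j$, and a Borel set $B\subset[0,1]$, the analyst observes
\begin{align}\label{eq:data}
s_F(o,j,B)=\int\one_B(\theta)\,p(1\mid y,j)\,dF
\end{align}
This is the fraction of holders of ticket $j$ who have $\theta\in B$ and select characteristic $1$. The \emph{total share} is $\bar s_F(o)=\sum_jw_js_F(o,j,[0,1])$.

Only the exposure of characteristic $1$ is manipulated. Fix a known, strictly positive baseline $\bar\phi$ and a nonempty open interval $L$. An offer is \emph{available} if its exposure is
\begin{align*}
\phi^\ell=\sigma(\log\bar\phi+\ell e_1)
\qquad
\text{for some }\ell\in L
\end{align*}

\subsection{A two-contract health-insurance example}

Let $d=1$, with characteristic $1$ denoting high coverage, and let exposure be uniform. Half of the consumers have $u_1=1$ and half have $u_1=-1$. A fraction $f$ of each group already knows its payoff. The rest regard the two values as equally likely. Everyone has the same $(\eta,\lambda)$. The distribution of payoffs and the average prior do not depend on $f$.

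Consider four tickets. Two equally likely tickets pay very large bonuses, one for each contract. A third has probability $\epsilon$ and pays nothing. A fourth has negligible probability and pays $t$ for high coverage. In the limit of large bonuses, an uninformed consumer has $p_1=1/2$ by symmetry. An informed consumer knows which contract she will tend to select on the third ticket, and has
\begin{align*}
p_1=\frac12+\frac{\epsilon u_1}{2}\tanh\frac1{2\lambda}+O(\epsilon^2)
\end{align*}
Let $\Lambda$ be the logistic distribution function. At $\epsilon=0$, the derivative with respect to $\epsilon$ of the share on the fourth ticket is
\begin{align*}
f\,(1-\eta)\tanh\left(\frac1{2\lambda}\right)
\left[\Lambda'\left(\frac{t+1}{\lambda}\right)-\Lambda'\left(\frac{t-1}{\lambda}\right)\right]
\end{align*}
Given the costs, this reveals $f$ whenever $\eta<1$ and $t\neq0$. The spillover from one ticket to another measures how beliefs covary with true payoffs. The next section obtains such moments of every order when the costs are themselves unknown and heterogeneous.

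\section{Identification and Implications}\label{sec:id}

\subsection{Anchored offers}

Fix an exposure $\phi$, an integer $k\geq0$, intervals $B_0,\ldots,B_k\subset[0,1]$, and vectors $t_0,\ldots,t_k\in\R^d$. Fix also $r<0$, positive numbers $\epsilon_0,\ldots,\epsilon_k$, and a bonus $M>0$. The associated \emph{anchored offer} has $n+k+1$ tickets of two kinds.

\begin{enumerate}
\item \textit{Anchors.} For each $x\in X$, anchor $x$ pays $Me_x$. Its weight is $a_x$, where $a_1=e^r$ and $a_x=1$ for $x\neq1$.
\item \textit{Probes.} For $j=0,\ldots,k$, probe $j$ pays $t_j$ if $\theta\in B_j$ and $Me_0$ otherwise. Its weight is $e^r\epsilon_j$.
\end{enumerate}

Ticket probabilities are the weights divided by their sum $A$. The anchors push every consumer's marginal toward a common value chosen by the analyst. The probes perturb it by an amount that depends on her prior.

Fix a consumer, let $p^M$ be her marginal, and define $q^M_x=Ap^M_x/a_x$. Let
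\begin{align*}
\pi_j(y,q)
&=\sigma\left(\frac{u+t_j+\alpha\log\phi+\kappa re_1+\kappa\log q}{\lambda}\right)
\\
g_j(q)
&=\int\left[\one_{B_j}(\theta')\pi_j(y',q)+(1-\one_{B_j}(\theta'))e_0\right]\mu(dy')
\\
h(q)
&=\one_{B_0}(\theta)\,\pi_{0,1}(y,q)
\end{align*}
Adding a constant to all coordinates leaves $\sigma$ unchanged. Hence $\pi_j(y,q^M)$ is her rule on probe $j$ when $\theta\in B_j$, and the observed share for probe $0$ and the set $B_0$ is $\int h(q^M)\,dF$.

\begin{proposition}[Large bonuses]\label{prop:limit}
Let $\delta=1/(16n)$. For complex $\epsilon$ and $\beta$ with $\sum_j|\epsilon_j|<\delta$ and $|\beta|<1$, the system
\begin{align}\label{eq:system}
q_1=1+\sum_{j=0}^k\epsilon_jg_{j,1}(q)
\qquad
q_x=1+\beta\sum_{j=0}^k\epsilon_jg_{j,x}(q)
\quad(x\neq1)
\end{align}
has exactly one solution $q(\epsilon,\beta)$ in $\mathcal D=\{q\in\C^X:\max_x|q_x-1|\leq1/4\}$. The solution is holomorphic in $(\epsilon,\beta)$, and $|h|\leq2$ on $\mathcal D$. If the $\epsilon_j$ are positive, then $q^M\to q(\epsilon,e^r)$ as $M\to\infty$.
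\end{proposition}

\begin{proof}
If $\max_x|q_x-1|\leq1/2$, every term in the logit denominator has argument at most $\pi/6$ in absolute value. So $\pi_j$, $g_j$, and $h$ are holomorphic there, with components bounded by $2$. Cauchy's estimate bounds the partial derivatives of $g_{j,x}$ by $8$ on $\mathcal D$. The right side of \eqref{eq:system} therefore maps $\mathcal D$ into itself, with Lipschitz constant at most $8n\delta=1/2$ in the maximum norm. Its iterates from $(1,\ldots,1)$ are holomorphic in $(\epsilon,\beta)$ and converge uniformly to the unique fixed point.

Now let the $\epsilon_j$ be positive. The consumer could collect the bonus whenever one is offered and select $0$ otherwise. The information cost of doing so is at most $\lambda(\log n+\max_x\log(1/\phi_x))$. Under any policy, her expected payoffs other than the bonus are bounded independently of $M$. Optimality thus implies that her subjective probability of missing an offered bonus is $O(1/M)$. It follows that
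\begin{align*}
Ap^M=a+e^r\sum_j\epsilon_jg_j(q^M)+O(1/M)
\end{align*}
Each $g_j(q^M)$ is a probability vector, so every limit point of $q^M$ has coordinates in $[1,1+\delta]$. By continuity it solves \eqref{eq:system} with $\beta=e^r$. Uniqueness gives the limit.
\end{proof}

By bounded convergence, two populations $F$ and $\tF$ with the same shares under anchored offers satisfy
\begin{align}\label{eq:equal}
\int h(q(\epsilon,e^r))\,d(F-\tF)=0
\qquad
\text{for all }r<0\text{ and all positive }\epsilon\text{ with }\textstyle\sum_j\epsilon_j<\delta
\end{align}
We next extract products of individual choice probabilities from this equation. Evaluate $h$ and $g_{j,1}$ at $q=(1,\ldots,1)$, and display their dependence on $r$ by writing
\begin{align*}
H(r)
&=\one_{B_0}(\theta)\,\sigma_1\left(\frac{u+t_0+\alpha\log\phi+\kappa re_1}{\lambda}\right)
\\
G_j(r)
&=\int\one_{B_j}(\theta')\,\sigma_1\left(\frac{u'+t_j+\alpha\log\phi+\kappa re_1}{\lambda}\right)\mu(dy')
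\end{align*}
Thus $H$ uses the true state and each $G_j$ uses the prior. With empty products equal to one, define
\begin{align}\label{eq:R}
R_0=H
\qquad
R_k=\left[\prod_{m=1}^{k-1}(\partial_r-m)\right]\left(H'G_1\cdots G_k\right)
\quad(k\geq1)
\end{align}

\begin{proposition}[Within-consumer products]\label{prop:products}
If \eqref{eq:equal} holds, then there is a constant $C_k$, depending only on $k$ and $n$, such that
\begin{align}\label{eq:decay}
\left|\int R_k(r)\,d(F-\tF)\right|\leq C_ke^r
\qquad
\text{for all }r<0
\end{align}
\end{proposition}

\begin{proof}
For $k=0$, let $\epsilon_0\downarrow0$. For $k\geq1$, fix $r$ and define, for each consumer,
\begin{align*}
c(\beta)=\frac{\partial^k}{\partial\epsilon_1\cdots\partial\epsilon_k}h(q(\epsilon,\beta))\Big|_{\epsilon=0}
\end{align*}
By Proposition~\ref{prop:limit} and Cauchy's estimate, $c$ is holomorphic on the unit disk and bounded by $C=2((k+1)/\delta)^k$. Schwarz's lemma gives $|c(\beta)-c(0)|\leq2C|\beta|$. The left side of \eqref{eq:equal} is the integral of uniformly bounded holomorphic functions of $\epsilon$. It is therefore holomorphic, vanishes identically, and may be differentiated under the integral. Hence $\int c(e^r)\,d(F-\tF)=0$, and
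\begin{align*}
\left|\int c(0)\,d(F-\tF)\right|\leq4Ce^r
\end{align*}

It remains to compute $c(0)$. At $\beta=0$, all coordinates of $q$ other than $q_1$ equal one, so \eqref{eq:system} is a scalar equation. Lagrange's theorem \citep[\S7.32]{whittaker1927} states that if $g$ and $h$ are holomorphic near $1$, and $v$ is the solution near $1$ of $v=1+sg(v)$, then for small $s$
\begin{align*}
h(v)=h(1)+\sum_{m\geq1}\frac{s^m}{m!}\,\partial_v^{m-1}\left[h'(v)g(v)^m\right]_{v=1}
\end{align*}
Take $g=\sum_j\epsilon_jg_{j,1}$. The monomial $\epsilon_1\cdots\epsilon_k$ occurs only in the term $m=k$, so
\begin{align}\label{eq:lagrange}
c(0)=\partial_v^{k-1}\left[h'(v)\,g_{1,1}(v)\cdots g_{k,1}(v)\right]_{v=1}
\end{align}
As functions of $v=q_1$, we have $h(v)=H(r+\log v)$ and $g_{j,1}(v)=G_j(r+\log v)$. For any smooth $\Phi$,
\begin{align*}
\partial_v\left[v^{-m}\Phi(r+\log v)\right]=v^{-m-1}\left[(\partial_r-m)\Phi\right](r+\log v)
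\end{align*}
Applying this for $m=1,\ldots,k-1$ turns \eqref{eq:lagrange} into $R_k(r)$.
\end{proof}

The bound is uniform over consumers and payments. Making characteristic $1$ rare has confined the leading feedback to its own marginal, at the price of an error of order $e^r$. That error will be removed exactly.

\subsection{Two Fourier lemmas}

The first lemma converts logit probabilities into Fourier integrals by an operation that does not depend on the consumer. For $\zeta\in\R^d$, let
\begin{align*}
\gamma(\zeta)=\Gamma\Big(1+i\sum_{x=1}^d\zeta_x\Big)\prod_{x=1}^d\Gamma(1-i\zeta_x)
\end{align*}
Since $|\Gamma(1+iv)|^2=\pi v/\sinh(\pi v)$ for real $v$, the function $\gamma$ never vanishes. It is bounded by one and decays exponentially in $|\zeta_1|$, uniformly in the other coordinates.

\begin{lemma}[Averaging over payments]\label{lem:average}
For every $\psi\in C_c^\infty(\R^d)$ there is an integrable $f:\R^d\to\C$ such that, for all $z\in\R^d$ and all $\lambda>0$,
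\begin{align*}
\int\sigma_1\left(\frac{t+z}{\lambda}\right)f(t)\,dt
=\int\psi(\zeta)\gamma(\lambda\zeta)e^{i\zeta\cdot z}\,d\zeta
\end{align*}
\end{lemma}

\begin{proof}
Take independent standard Gumbel variables indexed by $X$, and let $\omega\in\R^d$ be their differences from the variable indexed by $0$. The characteristic function of $\omega$ is $\gamma$. Moreover, $\sigma_1(z/\lambda)=\Pr(z+\lambda\omega\in\mathcal K)$, where
\begin{align*}
\mathcal K=\{v\in\R^d:v_1\geq0\text{ and }v_1\geq v_x\text{ for all }x\geq2\}
\end{align*}
This cone is generated by $b_1=(1,\ldots,1)$ and $b_x=-e_x$ for $x\geq2$, a basis with determinant $\pm1$. Define the Schwartz functions
\begin{align*}
\Phi(t)=\int\psi(\zeta)e^{-i\zeta\cdot t}\,d\zeta
\qquad
f=(-1)^d\partial_{b_1}\cdots\partial_{b_d}\Phi
\end{align*}
Integrating along each generator in turn gives $\int\one_{\mathcal K}(t+z)f(t)\,dt=\Phi(-z)$. Replace $z$ by $z+\lambda\omega$ and take expectations.
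\end{proof}

\begin{lemma}[One-sided transforms]\label{lem:half}
Let $\nu$ be a finite complex measure on $[0,\infty)$ or on $(-\infty,0]$, and let $\widehat\nu(r)=\int e^{irv}\,\nu(dv)$. If $\widehat\nu(r)=O(e^r)$ as $r\to-\infty$, or if $\widehat\nu$ vanishes on a nonempty open interval, then $\widehat\nu$ vanishes on $\R$.
\end{lemma}

\begin{proof}
By conjugation it suffices to treat $[0,\infty)$. Then $\widehat\nu$ extends to a bounded holomorphic function on the upper half-plane that is continuous up to the boundary. Unless such a function is identically zero, it satisfies
\begin{align*}
\int_\R\frac{\log|\widehat\nu(r)|}{1+r^2}\,dr>-\infty
\end{align*}
See \citet[Chapter II, \S4]{garnett2007}. Either hypothesis makes this integral equal to $-\infty$.
\end{proof}

\subsection{Identification of the population}

\begin{theorem}[Identification]\label{th:main}
For any two populations $F$ and $\tF$, the following are equivalent.
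\begin{enumerate}
\item[(i)] They generate the same shares \eqref{eq:data} under every available offer.
\item[(ii)] They give the same distribution of $(\eta,\lambda,y)$, and their restrictions to $\{\eta<1\}$ are equal.
\item[(iii)] They generate the same joint distribution of $(\xi,y,j)$ under every offer.
\end{enumerate}
In particular, if $\eta<1$ almost surely, the shares identify the joint distribution of $(\eta,\lambda,\mu,y)$.
\end{theorem}

\begin{proof}
When $\eta=1$, the rule in \eqref{eq:rule} does not involve $\mu$. Hence (ii) implies (iii), which implies (i). Assume (i). From here on we use only its consequence \eqref{eq:equal}, for every $k$, all intervals $B_j$, all payments $t_j$, and all exposures $\phi^\ell$ with $\ell\in L$.

\textit{Step 1: averaging over payments.} Fix $k$ and $B_0,\ldots,B_k$. For $\zeta=(\zeta_0,\ldots,\zeta_k)\in(\R^d)^{k+1}$, let $Z=\sum_{j=0}^k\zeta_{j,1}$. Let $\bar z\in\R^d$ have coordinates $\log(\bar\phi_x/\bar\phi_0)$. Define
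\begin{align*}
U_\zeta(\mu,y)
&=\one_{B_0}(\theta)e^{i\zeta_0\cdot u}\prod_{j=1}^k\int\one_{B_j}(\theta')e^{i\zeta_j\cdot u'}\,\mu(dy')
\\
N_\zeta(\alpha,\kappa)
&=Q_k\prod_{j=0}^k\gamma((\alpha+\kappa)\zeta_j)\,e^{i\alpha\zeta_j\cdot\bar z}
\end{align*}
where
\begin{align*}
Q_0=1
\qquad
Q_k=i\kappa\zeta_{0,1}\prod_{m=1}^{k-1}(i\kappa Z-m)
\quad(k\geq1)
\end{align*}
The factor $Q_k$ is a polynomial in the numbers $\kappa\zeta_{j,1}$. Because $\kappa\leq\lambda$ and $\gamma$ decays exponentially, $N$ is bounded uniformly in $(\zeta,\alpha,\kappa)$. It is nonzero whenever $k=0$ or $\kappa\zeta_{0,1}\neq0$. Thus
\begin{align*}
\Psi(\zeta,\ell,r)=\int N_\zeta(\alpha,\kappa)\,U_\zeta(\mu,y)\,e^{iZ(\alpha\ell+\kappa r)}\,d(F-\tF)
\end{align*}
is bounded and continuous, without any moment condition on the populations.

Choose $\psi_0,\ldots,\psi_k\in C_c^\infty(\R^d)$, and let $f_0,\ldots,f_k$ be given by Lemma~\ref{lem:average}. Integrate $\int R_k\,d(F-\tF)$ against $\prod_jf_j(t_j)\,dt_j$. Each $r$-derivative of $H$ and $G_j$ is bounded uniformly over consumers and payments, since $\kappa/\lambda\leq1$. We may therefore interchange the integrals and derivatives. The lemma replaces $H$ by
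\begin{align*}
\int\psi_0(\zeta_0)\gamma(\lambda\zeta_0)\one_{B_0}(\theta)\,e^{i\zeta_0\cdot(u+\alpha\bar z)}e^{i\zeta_{0,1}(\alpha\ell+\kappa r)}\,d\zeta_0
\end{align*}
and replaces each $G_j$ by the corresponding expression averaged under $\mu$. The derivatives in \eqref{eq:R} then produce the factor $Q_k$. Proposition~\ref{prop:products} gives
\begin{align}\label{eq:smoothed}
\left|\int\Psi(\zeta,\ell,r)\prod_{j=0}^k\psi_j(\zeta_j)\,d\zeta\right|
\leq C_ke^r\prod_{j=0}^k\|f_j\|_1
\qquad
\text{for }r<0\text{ and }\ell\in L
\end{align}

\textit{Step 2: removing the error.} Fix $\zeta^*$ with $Z\neq0$. Let each $\psi_j$ be a probability density supported so close to $\zeta_j^*$ that $Z$ has constant sign on the product of the supports. As a function of $r$, the integral in \eqref{eq:smoothed} is the Fourier transform of a finite complex measure in the variable $\kappa Z$. Since $\kappa\geq0$, this measure lives on a half-line. By Lemma~\ref{lem:half}, the integral is zero for every real $r$. Shrinking the supports gives $\Psi(\zeta^*,\ell,r)=0$ for all $r\in\R$ and $\ell\in L$.

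Now fix $r$. Since $\alpha\geq0$, the function $\ell\mapsto\Psi(\zeta^*,\ell,r)$ is also the transform of a measure on a half-line. It vanishes on $L$, so Lemma~\ref{lem:half} gives
\begin{align}\label{eq:zero}
\Psi(\zeta,\ell,r)=0
\qquad
\text{for all }(\ell,r)\in\R^2\text{ whenever }Z\neq0
\end{align}

\textit{Step 3: separating the information prices.} For Borel sets $S\subset\R^2$, define
\begin{align*}
\nu_\zeta(S)=\int\one_S(\alpha,\kappa)\,U_\zeta(\mu,y)\,d(F-\tF)
\end{align*}
Equation \eqref{eq:zero} says that the two-dimensional Fourier transform of $N_\zeta\,d\nu_\zeta$ vanishes when $Z\neq0$. So $\nu_\zeta$ vanishes on the set where $N_\zeta\neq0$. The frequencies with $Z\neq0$ and $\zeta_{0,1}\neq0$ are dense, and $\nu_\zeta(S)$ is continuous in $\zeta$. Consequently, for every $\zeta$,
\begin{align}\label{eq:moments}
\nu_\zeta(S)=0
\qquad
\text{if }k=0\text{ or }S\subset\{\kappa>0\}
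\end{align}

\textit{Step 4: recovering the priors.} Attach to each consumer a sequence $y_1,y_2,\ldots$ drawn independently from her prior. Then $U_\zeta$ is the conditional expectation of $\prod_{j=0}^k\one_{B_j}(\theta_j)e^{i\zeta_j\cdot u_j}$, where $y_0=y$. Intervals and characteristic functions determine finite measures. Hence \eqref{eq:moments} with $k=0$ shows that $(\alpha,\kappa,y)$ has the same distribution in both populations. For general $k$, it shows that the distributions of $(\alpha,\kappa,y,y_1,\ldots,y_k)$ agree on $\{\kappa>0\}$. The distributions of the infinite sequences therefore agree there as well.

The empirical distribution of $y_1,\ldots,y_k$ converges weakly to $\mu$ almost surely \citep[Theorem 11.4.1]{dudley2002}. Thus $\mu$ is the same measurable function of the sequence in both populations, and $F=\tF$ on $\{\kappa>0\}=\{\eta<1\}$.
\end{proof}

The proof also counts the tickets needed for each layer of heterogeneity.

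\begin{corollary}[Few tickets]\label{cor:few}
Available offers with $n+1$ tickets identify the distribution of $(\eta,\lambda,y)$. Among consumers with $\eta<1$, available offers with $n+k+1$ tickets identify the joint distribution of $(\eta,\lambda,y)$ and $k$ independent draws from the consumer's prior.
\end{corollary}

\begin{proof}
For a given $k$, the derivation of \eqref{eq:moments} uses only anchored offers with $n+k+1$ tickets.
\end{proof}

\subsection{Diagnosing information frictions}

The theorem applies directly to the standard model. When $\eta=0$, exposure is irrelevant, so payments alone identify the joint distribution of Shannon costs, priors, and true payoffs. It also applies to Engh's random-coefficients model. There $\theta$ takes finitely many values, and a consumer's prior is supported on the graph of her utility function $\theta\mapsto u(\theta)$. For $\eta<1$, the theorem identifies the distribution of this entire function, including the dependence between one consumer's payoffs in different states.

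The result answers the diagnostic question with which the paper began. Fix an offer, and let $V(\alpha,\kappa,\mu)$ be the value of \eqref{eq:problem}. Being told the state removes the term priced at $\kappa$, while transparent characteristics can be represented by setting $\alpha$ to zero. The consumer's valuations of the two interventions are
\begin{align*}
V(\alpha,0,\mu)-V(\alpha,\kappa,\mu)
\qquad\text{and}\qquad
V(0,\kappa,\mu)-V(\alpha,\kappa,\mu)
\end{align*}
Among consumers with $\eta<1$, their joint distribution is identified, and so is the fraction who value one intervention above the other. The conditional distribution of $y$ given $(\eta,\lambda,\mu)$ is identified as well. The data therefore determine whether these consumers have correct priors.

There is also no representative consumer. A population with $\eta<1$ can match all the shares of a population with a single $(\eta,\lambda,\mu)$ only if it has that single $(\eta,\lambda,\mu)$ itself.

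\begin{remark}[Unobserved salience]
Exposure has been taken as known. Suppose instead that a consumer's effective exposure is proportional to $\phi_xv_x$ for an unobserved positive vector $v$. By \eqref{eq:rule}, she behaves under every offer as if $\alpha\log(v_x/v_0)$ were added to $u_x$, in both her prior and her realized state. The theorem then applies to these adjusted payoffs. The distribution of information prices remains identified, but no offer separates $v$ from tastes.
\end{remark}

\section{Data Requirements and Estimation}\label{sec:data}

\subsection{Total shares, deterministic contracts, and small payments}

The proof of Theorem~\ref{th:main} uses ticket-level shares, randomization, and large bonuses. Each can be dispensed with under an additional assumption.

\begin{theorem}[Identification from less data]\label{th:less}
Theorem~\ref{th:main} remains true when (i) is weakened in any of the following ways, provided that both populations satisfy the corresponding assumption. The three reductions may be combined.
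\begin{enumerate}
\item[(a)] If priors are correct, only the total shares $\bar s_F(o)$ are needed.
\item[(b)] If $\theta$ has a Lebesgue density in the population and under almost every prior, only offers with one ticket are needed.
\item[(c)] If $\eta\geq\underline\eta$ and $\lambda\geq\underline\lambda$ almost surely for some positive constants, then for any $\bar t>0$, only offers with all payments in $(0,\bar t)$ are needed.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (a).} With correct priors, the total share under an anchored offer is $\int p_1^M\,dF=(e^r/A)\int q_1^M\,dF$. Thus \eqref{eq:equal} holds with $h(q)$ replaced by $q_1$, which is also bounded by $2$ on $\mathcal D$. In \eqref{eq:lagrange} we now have $h'=1$. The proof of Proposition~\ref{prop:products} therefore gives \eqref{eq:decay} for $k\geq1$ with
\begin{align*}
R_k=\left[\prod_{m=0}^{k-2}(\partial_r-m)\right](G_1\cdots G_k)
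\end{align*}
Repeat the proof of Theorem~\ref{th:main} with the index $j=0$ omitted. The factor $Q_k$ becomes $\prod_{m=0}^{k-2}(i\kappa Z-m)$. It equals one for $k=1$ and is nonzero whenever $\kappa Z\neq0$. Hence the distributions of $(\eta,\lambda,y_1)$ agree, and the distributions of $(\eta,\lambda,\mu)$ agree on $\{\eta<1\}$. Since $y$ is itself a draw from $\mu$, this gives (ii).

\textit{Part (b).} We imitate an anchored offer with a single contract. Partition $[0,1)$ into intervals $I_c$ of length $w_c$, one for each ticket $c$. For integer $M$, let $\Theta_c^M$ be the set of $\theta$ for which the fractional part of $M\theta$ lies in $I_c$. On $\Theta_c^M$, pay what ticket $c$ would pay with bonus $M$. This defines a step function.

For every integrable $\varphi$ on $[0,1]$, we have $\int_{\Theta_c^M}\varphi\to w_c\int\varphi$. This is clear for continuous $\varphi$ and follows in general by approximation. Conditioning on $\theta$ then shows that
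\begin{align}\label{eq:oscillation}
\E\left[\one_{\Theta_c^M}(\theta)\,\Phi\right]\to w_c\,\E[\Phi]
\end{align}
for every bounded random variable $\Phi$, under any probability for which $\theta$ has a density.

Define $q^M$ from the consumer's marginal as before. The probability of missing a bonus is again $O(1/M)$, so \eqref{eq:oscillation} gives $\liminf q_x^M\geq1$. Along a subsequence with $q^M\to q$, the rules $\pi_j(\cdot,q^M)$ converge boundedly to $\pi_j(\cdot,q)$. Applying \eqref{eq:oscillation} under $\mu$ shows that $q$ solves \eqref{eq:system} with $\beta=e^r$. Its coordinates thus lie in $[1,1+\delta]$, and uniqueness gives $q^M\to q(\epsilon,e^r)$.

Let $c$ be probe $0$. By bounded convergence and \eqref{eq:oscillation} under $F$, the observed share on the set $\Theta_c^M\cap B_0$ satisfies
\begin{align*}
\int\one_{\Theta_c^M}(\theta)\,h(q^M)\,dF\to w_c\int h(q(\epsilon,e^r))\,dF
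\end{align*}
The same holds for $\tF$. This proves \eqref{eq:equal}, from which (ii) follows. With correct priors, the convergence of $q^M$ also gives the version of \eqref{eq:equal} used in part (a) from total shares alone.

\textit{Part (c).} Fix the exposure, the ticket probabilities, and the intervals on which the schedules are constant. The payments form a finite-dimensional vector $\tau$. We show that shares are real analytic in $\tau$. Equality for small payments then implies equality for all payments, with the same tickets and the same kind of share. This also shows that (c) can be combined with (a) and (b).

Fix a real $\tau^\circ$ and a consumer. Let $p^\circ$ be her marginal and $\pi=p^\circ(\cdot\mid y,j)$ her rule at $\tau^\circ$. Write $p_x=p_x^\circ e^{v_x}$ and $\tau=\tau^\circ+\lambda s$. Then \eqref{eq:rule} becomes $v=\Phi(v,s)$, where
\begin{align*}
\Phi_x(v,s)=\log\frac{\E_{\mu\otimes w}[\pi_x\rho_x]}{p_x^\circ}
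\qquad
\rho_x=\frac{e^{s_{j,x}(\theta)+(1-\eta)v_x}}{\sum_{x'}\pi_{x'}e^{s_{j,x'}(\theta)+(1-\eta)v_{x'}}}
\end{align*}
Use the maximum norm. For complex $v$ and $s$ of norm at most $1/20$, we have $|\rho_x-1|\leq1/2$. Since $\E[\pi_x]=p_x^\circ$, the map $\Phi$ is holomorphic and bounded by one there, and $\Phi(0,0)=0$. Direct differentiation gives
\begin{align*}
J=I-D_v\Phi(0,0)=\eta I+(1-\eta)\Pi
\qquad
\Pi_{xx'}=\frac{\E[\pi_x\pi_{x'}]}{p_x^\circ}
\end{align*}
The matrix $\Pi$ is stochastic and is similar to a positive semidefinite matrix. So $J$ has entries in $[0,1]$ and determinant at least $\underline\eta^{\,n}$. Cramer's rule gives $\|J^{-1}\|\leq n!/\underline\eta^{\,n}$.

Consider the map $v\mapsto v-J^{-1}(v-\Phi(v,s))$. By Cauchy's estimates, its derivative is $O(\|v\|+\|s\|)$ and its value at $v=0$ is $O(\|s\|)$. The constants do not depend on the consumer. Hence there are $c_1,c_2\in(0,1/20)$, common to all consumers, such that it is a contraction of $\{\|v\|\leq c_1\}$ with modulus $1/2$ whenever $\|s\|<c_2$. Its fixed point is holomorphic in $s$ and is real for real $s$. In the real case it gives a strictly positive solution of \eqref{eq:rule}, which is the optimum by Proposition~\ref{prop:rule}.

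The choice probability at the realized state is $\pi_1\rho_1$. It therefore extends holomorphically to $\|\tau-\tau^\circ\|<c_2\underline\lambda$, with modulus at most $2$. Integration over the population preserves holomorphy. Since $\tau^\circ$ was arbitrary, shares are real analytic.
\end{proof}

Part (b) matters if consumers process a lottery differently from their own circumstances. An insurance schedule written on a continuous spending index introduces no new source of uncertainty.

Part (c) rests on the positive cost of filtering, and it fails in the standard model. Take $d=1$ and $\eta=0$. A consumer who is sure that $u_1<-\bar t$ never selects characteristic $1$ under payments in $(0,\bar t)$, so these offers cannot locate her payoff. With $\eta>0$ she continues to select every characteristic, and her response to small payments carries information.

\subsection{Why the number of tickets cannot be bounded}

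Corollary~\ref{cor:few} uses more tickets for higher moments of the distribution of priors. When nothing about the state is recorded, no other design can avoid using arbitrarily many.

\begin{theorem}[Bounded lotteries]\label{th:bounded}
Let $d=1$, let $\theta$ be constant, and fix $\eta\in(0,1)$ and $\lambda>0$. For every $K\geq1$ there are two populations with these costs and with correct priors that have the following properties. Their distributions of priors are mutually singular, and they generate the same shares under every offer with at most $K$ tickets, at every exposure.
\end{theorem}

\begin{proof}
For a probability vector $c=(c_1,\ldots,c_{4K+2})$, let the prior $\mu_c$ put mass $c_m$ on $u_1=\lambda\log m$. Define
\begin{align*}
S_c(z)=\sum_mc_m\frac{mz}{1+mz}
\qquad
z>0
\end{align*}
We first construct two mutually singular distributions of $c$ under which $(S_c(z_1),\ldots,S_c(z_{2K}))$ has the same distribution for all $z_1,\ldots,z_{2K}$.

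A linear combination $\sum_lb_lS_c(z_l)$ equals $v\cdot c$, where $v_m=\sum_lb_lmz_l/(1+mz_l)$. Such a vector satisfies
\begin{align*}
\frac{v_m-v_{m'}}{m-m'}=\sum_{l=1}^{2K}\frac{b_lz_l}{(1+mz_l)(1+m'z_l)}
\end{align*}
The right side defines a matrix of rank at most $2K$. So $v$ is a zero of the Loewner determinant
\begin{align*}
\mathcal P(v)=\det\left[\frac{v_m-v_{m'}}{m-m'}\right]_{1\leq m\leq2K+1<m'\leq4K+2}
\end{align*}
This homogeneous polynomial is not identically zero. Setting the first $2K+1$ coordinates to one and the others to zero gives a nonsingular Cauchy matrix.

Since $\mathcal P$ depends only on differences of coordinates, the differential operator $\mathcal P(\partial)$ acts on functions on the simplex. Let $\chi\geq0$ be smooth, not identically zero, and compactly supported in the relative interior of the simplex. Put $g=\mathcal P(\partial)\chi$. Integration by parts gives
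\begin{align*}
\int e^{iv\cdot c}g(c)\,dc=\mathcal P(-iv)\int e^{iv\cdot c}\chi(c)\,dc
\end{align*}
Hence $g$ is not identically zero, but its transform vanishes at all the vectors $v$ above, including $v=0$. The positive and negative parts of $g$ thus have the same mass. After normalization they are the required distributions. Draw $y$ from $\mu_c$ to complete each population.

Now fix an offer with at most $K$ tickets. For $a\in(0,1)$, let
\begin{align*}
z_j(a)=e^{(\tau_{j,1}-\tau_{j,0})/\lambda}\left(\frac{\phi_1}{\phi_0}\right)^\eta\left(\frac a{1-a}\right)^{1-\eta}
\end{align*}
Let $p_c\in(0,1)$ be the optimal marginal probability of characteristic $1$. The derivative of the strictly concave function $a\mapsto W(1-a,a)$ in \eqref{eq:W} has the sign of $\sum_jw_jS_c(z_j(a))-a$. Therefore
\begin{align*}
p_c>a
\quad\Longleftrightarrow\quad
\sum_jw_jS_c(z_j(a))>a
\end{align*}
It follows that $\one\{a<p_c\leq a'\}S_c(z_j(a))$ is a function of at most $2K$ values of $S_c$. It has the same mean in both populations. Sum over consecutive points $a<a'$ of the grid $\{1/N,\ldots,(N-1)/N\}$ and let $N\to\infty$. By bounded convergence, $S_c(z_j(p_c))$ has the same mean in both populations. That mean is the share on ticket $j$.
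\end{proof}

The case $K=1$ covers all variation in posted prices and exposure. Such variation need not identify the distribution of priors, even when costs are common and known and priors are correct.

\subsection{Estimation from one choice per consumer}

Suppose that $\theta$ is constant, that $(\eta,\lambda)$ lies in a known compact subset of $(0,1)\times(0,\infty)$, and that payoffs and priors are supported on a known compact subset of $\R^d$. Let $\mathcal F$ be the set of all such populations. Fix $\bar t>0$, and enumerate the offers with rational ticket probabilities, rational payments in $(0,\bar t)$, and rational $\ell\in L$.

Sample consumers independently from $F\in\mathcal F$, and independently give each one the $m$th offer with probability $2^{-m}$. For consumer $i$, record the offer $o_i$, the ticket $j_i$, and whether $\xi_i=1$. Define
\begin{align*}
\widehat F_N\in\operatorname*{arg\,min}_{\tF\in\mathcal F}\frac1N\sum_{i=1}^N\left(\one\{\xi_i=1\}-s_{\tF}(o_i,j_i,[0,1])\right)^2
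\end{align*}

\begin{proposition}[Consistency]
Under these assumptions, $\widehat F_N$ converges weakly to $F$ almost surely.
\end{proposition}

\begin{proof}
The maximizer of \eqref{eq:W} is unique, so it is continuous in the consumer and in the numerical parameters of the offer. Shares are therefore continuous in those parameters and on the compact space $\mathcal F$. An observation takes countably many values, so its empirical distribution converges in total variation almost surely. The loss is bounded by one, and hence the criterion converges uniformly on $\mathcal F$. Its limit is a constant plus $\E[(s_{\tF}-s_F)^2]$. By continuity in the offer and Theorem~\ref{th:less}(c), this limit is minimized only at $F$. Every limit point of $\widehat F_N$ therefore equals $F$.
\end{proof}

No rate is claimed. The identification argument uses deconvolution, analytic continuation, and derivatives of every order, so fine features of the population may require very large samples.

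\section{Conclusion}

Under Shannon information costs with $\eta<1$, a consumer's behavior in one contingency depends on what she expects to do in the others. This dependence leaves a trace of her individual prior in aggregate shares. With quasilinear utility, rich contingent payments, and a small amount of variation in a known exposure, the trace determines the joint distribution of filtering costs, sorting costs, priors, and true payoffs. It does so without independence assumptions, a parametric mixing distribution, or correct beliefs.

Latent heterogeneity is therefore compatible with learning which information friction affects which consumers. Posted prices and exposure alone can leave the distribution of beliefs undetermined. Varying the distribution of payments that consumers expect recovers it.

\end{document}
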